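# The multiplier rule for Plastria and Gutiérrez functions by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Karush–Kuhn–Tucker rule of Linh and Penot for a Plastria objective and finitely many Gutiérrez constraints, under either of their qualification conditions. It uses one separation and no calculus of normal cones or subdifferentials. In finite dimensions the rule is proved exactly as they state it. In infinite dimensions we need certain sublevel sets to have interior points and, for the second qualification condition, the space to be complete. The original proof also uses these assumptions, and we show that the rule fails if any one of them is omitted.

**Key words:** Gutiérrez subdifferential, multiplier rule, Plastria subdifferential, quasiconvex programming, separation.

**Mathematics Subject Classification:** 90C26, 90C46, 52A41

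## 1 Introduction

This note is devoted to the main result of Linh and Penot [6, Prop. 10], a multiplier rule for nonsmooth quasiconvex programs in terms of the subdifferentials of Plastria and Gutiérrez. Unlike the earlier rules of Martínez-Legaz discussed in [6], it does not require strict quasiconvexity.

The proof in [6] separates the feasible set from a strict sublevel set of the objective. It then decomposes the resulting normal vector, using the maximum of the active constraints and the formula for the normal cone to an intersection. That formula carries much of the work. Under a Slater condition it takes further separations. Under the second qualification condition of [6] it is a case of the Attouch–Brezis theorem [1], whose simplified proof in [7, Sect. 3] uses uniform boundedness, weak\* compactness, the Krein–Šmulian theorem and biconjugation. One can instead derive the formula from the Robinson–Ursescu theorem [8, 9], again with a further separation. Recent rules for other subdifferentials [2, 4] also begin by computing the normal cone to the feasible set.

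We never compute this cone. We separate the origin from one convex set in a product space, and the components of the separating functional give all the multipliers at once. The Slater case needs no lemma. The other case needs only a short Baire argument, given in full, to show that this set has an interior point. The ingredients are classical: simultaneous separation of several convex sets is the method of Dubovitskii and Milyutin [3], and the Baire argument is Banach's open mapping argument, adapted to convex sets in [5, 8, 9]. The simplification lies in applying them directly to the sublevel sets.

The statement requires one correction. In the manuscript version of [6], whose numbering we follow, Proposition 10 omits three assumptions on which its proof relies:

- The strict sublevel set of the objective has interior points. This enters through [6, Prop. 4], where the objective is upper semicontinuous (u.s.c.).
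- In the Slater case, all active constraint sets but one have interior points. This is used in [6, Lemma 9].
- In the other case, the space is complete. The intersection formula needs this.

We state these assumptions explicitly. They hold automatically in finite dimensions (Corollary 3), and the closing examples show that none can be dropped in general.

## 2 Preliminaries: subdifferentials and normal cones

Let $X$ be a real normed space. For $A\subset X$ and $\bar x\in\operatorname{cl}A$, put
$$N(A,\bar x):=\{p\in X^*:\langle p,x-\bar x\rangle\le0\ \ \forall x\in A\}.$$
For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $\bar x$, the Plastria and Gutiérrez subdifferentials are, respectively,
$$\partial^<f(\bar x):=\{p\in X^*:\langle p,x-\bar x\rangle\le f(x)-f(\bar x)\text{ whenever }f(x)<f(\bar x)\},$$
$$\partial^\le f(\bar x):=\{p\in X^*:\langle p,x-\bar x\rangle\le f(x)-f(\bar x)\text{ whenever }f(x)\le f(\bar x)\}.$$
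Following [6], $f$ is a *Plastria function at* $\bar x$ if the set $\{f<f(\bar x)\}$ is convex and its normal cone at $\bar x$ equals $\mathbb R_+\partial^<f(\bar x)$. It is a *Gutiérrez function at* $\bar x$ if $\{f\le f(\bar x)\}$ is convex and its normal cone at $\bar x$ equals $\mathbb R_+\partial^\le f(\bar x)$. In each case the subdifferential is nonempty, because a normal cone contains $0$.

Besides Baire's theorem, the main proof uses two textbook facts about a convex subset $A$ of a normed space with $\operatorname{int}A\ne\emptyset$.

- If $0\in\operatorname{cl}A$, then $t\operatorname{int}A\subset\operatorname{int}A$ for $0<t\le1$. Moreover, $\operatorname{int}A$ is convex and dense in $\operatorname{cl}A$.
- If $0\notin A$, some nonzero continuous linear functional is nonnegative on $A$ (Hahn–Banach).

## 3 A lemma on closed convex constraints

For a finite set $I$, let $\Delta$ be the diagonal of $X^I$. The following lemma is not needed in the Slater case.

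**Lemma 1.** *Let $X$ be a Banach space and let $C_i$, $i\in I$, be closed convex sets containing $0$ such that $\mathbb R_+(\Delta-\prod_{i\in I}C_i)=X^I$. For every closed ball $B$ of positive radius centered at $0$, the set*
$$K:=\{(x-c_i)_{i\in I}:x\in B,\ c_i\in C_i\}$$
*is a neighborhood of $0$ in $X^I$.*

**Proof.** The set $K$ is convex. It is absorbing, since it contains all small positive multiples of any point of $\Delta-\prod C_i$. By Baire's theorem, the symmetric convex set $\operatorname{cl}K\cap(-\operatorname{cl}K)$ has an interior point, so it contains a ball $V$ centered at $0$. Hence $V\subset K+\frac12V$. Iterating this inclusion from any $v\in V$ gives $x_m\in B$ and $c_{m,i}\in C_i$ with
$$\tfrac12v_i=\sum_{m\ge1}2^{-m}(x_m-c_{m,i})\qquad(i\in I).$$
The series $\sum2^{-m}x_m$ converges to a point of $B$. Therefore $\sum2^{-m}c_{m,i}$ converges too. Its partial sums lie in $C_i$, and hence so does its sum. Thus $\frac12V\subset K$. $\square$

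## 4 Multipliers for the mathematical programming problem

Let $f,g_1,\dots,g_n:X\to\mathbb R\cup\{+\infty\}$ be finite at a feasible point $\bar x$ of the problem
$$(\mathcal M)\qquad\text{minimize }f(x)\text{ subject to }g_1(x)\le0,\dots,g_n(x)\le0.$$
Put $S:=\{f<f(\bar x)\}$, $C_i:=\{g_i\le0\}$ and $I:=\{i:g_i(\bar x)=0\}$. The qualification conditions of [6] are:

**(a)** there are $k\in I$ and $z\in C_k$ with $g_i(z)<0$ for all $i\in I\setminus\{k\}$;

**(b)** the sets $C_i$, $i\in I$, are closed and $\mathbb R_+(\Delta-\prod_{i\in I}C_i)=X^I$.

**Theorem 2.** *Let $\bar x$ solve $(\mathcal M)$ without being a local minimizer of $f$ on $X$. Let $f$ be a Plastria function at $\bar x$, let each $g_i$ be a Gutiérrez function at $\bar x$, and let $g_i$ be u.s.c. at $\bar x$ for $i\notin I$. Assume (a) or (b), together with*

**(R)** *$\operatorname{int}S\neq\emptyset$; in case (a), $\operatorname{int}C_i\ne\emptyset$ for $i\in I\setminus\{k\}$; in case (b), $X$ is complete.*

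*Then there are $y_1,\dots,y_n\ge0$ such that*
$$0\in\partial^<f(\bar x)+\sum_{i=1}^ny_i\,\partial^\le g_i(\bar x),\qquad y_ig_i(\bar x)=0\quad(i=1,\dots,n).\tag{1}$$

The interior requirements in (R) hold, for instance, when $f$ is u.s.c. and, in case (a), the $g_i$ are u.s.c. at $z$.

**Proof.** Translate so that $\bar x=0$. As $0$ is not a local minimizer, $0\in\operatorname{cl}S$. Consider the convex set
$$E:=\{(x-c_i)_{i\in I}:x\in\operatorname{int}S,\ c_i\in C_i\}\subset X^I.$$

No point $x\in\operatorname{int}S$ lies in every $C_i$, $i\in I$. Otherwise, for small $t>0$, the point $tx$ would lie in $S$ and in these $C_i$. It would also satisfy the inactive constraints, by upper semicontinuity, contrary to the optimality of $0$. Hence $I\ne\emptyset$ and $0\notin E$.

The set $E$ has an interior point. In case (a), taking $c_k=0$ shows that it contains the nonempty open set
$$\{u\in X^I:u_k\in\operatorname{int}S,\ \ u_k-u_i\in\operatorname{int}C_i\text{ for }i\ne k\}.$$
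In case (b), choose $s$ and a ball $B$ with $s+B\subset\operatorname{int}S$. Then $E\supset(s,\dots,s)+K$, and Lemma 1 applies.

So some nonzero functional $(p_i)_{i\in I}\in(X^*)^I$ is nonnegative on $E$. With $p_0:=-\sum_{i\in I}p_i$, continuity gives
$$\langle p_0,x\rangle+\sum_{i\in I}\langle p_i,c_i\rangle\le0\qquad(x\in\operatorname{cl}S,\ c_i\in C_i).$$
Setting all variables but one equal to $0$, we get $p_0\in N(S,0)$ and $p_i\in N(C_i,0)$. By the definitions of Plastria and Gutiérrez functions, $p_i=\lambda_iq_i$ for $i\in I\cup\{0\}$, where $\lambda_i\ge0$, $q_0\in\partial^<f(0)$, and $q_i\in\partial^\le g_i(0)$ for $i\in I$.

Suppose $\lambda_0=0$, so that $\sum_{i\in I}p_i=0$. In case (a),
$$0=\sum_{i\in I}\lambda_i\langle q_i,z\rangle\le\sum_{i\in I}\lambda_ig_i(z).$$
This forces $\lambda_i=0$ for $i\ne k$, and then $p_k=0$ as well. In case (b), the functional $(p_i)_{i\in I}$ is nonnegative on $\Delta-\prod C_i$, hence on all of $X^I$, so it vanishes. Both cases contradict $(p_i)_{i\in I}\ne0$.

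Thus $\lambda_0>0$, and (1) holds with $y_i:=\lambda_i/\lambda_0$ for $i\in I$ and $y_i:=0$ otherwise. $\square$

In finite dimensions we obtain [6, Prop. 10] with no added hypothesis.

**Corollary 3.** *If $X$ is finite dimensional, Theorem 2 holds without assuming (R).*

**Proof.** The space is complete. If the convex set $S$ had empty interior, it would lie in a hyperplane, necessarily through $\bar x\in\operatorname{cl}S$. Some nonzero $p$ would then vanish on $S-\bar x$. Being normal to $S$, it would have a positive multiple in $\partial^<f(\bar x)$. This gives $0\le f(x)-f(\bar x)$ on the nonempty set $S$, which is absurd. In case (a), if $\operatorname{int}C_i=\emptyset$ for some $i\in I\setminus\{k\}$, the same argument gives $0\le g_i(z)$, again a contradiction. So (R) holds. $\square$

The rule for a set constraint [6, Prop. 4] is now a special case rather than a preliminary.

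**Corollary 4.** *Let $\bar x$ minimize $f$ on a convex set $C$ without being a local minimizer of $f$ on $X$. If $f$ is a Plastria function at $\bar x$ and $\operatorname{int}S\ne\emptyset$, then $0\in\partial^<f(\bar x)+N(C,\bar x)$.*

**Proof.** Use the single constraint $g$ equal to $0$ on $C$ and to $1$ elsewhere. Then $\partial^\le g(\bar x)=N(C,\bar x)$, and (a) holds with $z=\bar x$. $\square$

For completeness we recall the converse [6, Prop. 12], with the same proof.

**Proposition 5.** *A feasible point $\bar x$ satisfying (1) with $y_1,\dots,y_n\ge0$ solves $(\mathcal M)$.*

**Proof.** Write (1) as $q_0+\sum y_iq_i=0$. A feasible $x\in S$ would give $\langle q_0,x-\bar x\rangle<0$ and $y_i\langle q_i,x-\bar x\rangle\le0$ for all $i\ge1$. Adding these inequalities yields $0<0$. $\square$

The remaining examples play no part in the proof. Each satisfies all the hypotheses of [6, Prop. 10] at $\bar x=0$, with quasiconvex data continuous at $0$, and violates just one requirement of (R).

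We use two immediate facts. A nonzero $p\in X^*$ is a Plastria function at $0$, with $\partial^<p(0)=[1,\infty)p$. The distance $d_L$ to a closed subspace $L$ is a Gutiérrez function at $0$, with $\partial^\le d_L(0)=L^\perp$. Let $D\subset\ell^2$ be the space of finitely supported sequences and $(e_j)$ its usual basis.

**Example (no interior point in $S$).** In $X=\ell^2$, let $f(x):=\min(x_1,0)$ on $D$ and $f:=0$ elsewhere. Let $w:=(1/j)_{j\ge1}$ and take the single constraint $g_1:=d_{\mathbb Rw}$. Both (a) and (b) hold, and $0$ is a solution because $f$ vanishes on $\mathbb Rw$. The set $S$ is dense in $\{x_1\le0\}$, so $f$ is a Plastria function at $0$ with $\partial^<f(0)=[1,\infty)e_1$. Relation (1) would give $re_1+q=0$ with $r\ge1$ and $q\perp w$. Evaluating at $w$ gives $r=0$, a contradiction.

**Example (no interior point in $C_1$, case (a)).** In $X=\ell^2$, let $P$ be the cone of nonnegative sequences, and put
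$$z:=(2^{-j})_{j\ge1},\qquad w:=((-1)^jj2^{-j})_{j\ge1},\qquad L:=\operatorname{span}\{z,w\}.$$
Then $P\cap L=\mathbb R_+z$. Define $g_1(tz):=-t$ for $t\ge0$, and let $g_1$ be the distance to $P$ elsewhere. Thus $C_1=P$. Every nonzero $q\in N(P,0)=-P$ has $\langle q,z\rangle<0$, and $q/|\langle q,z\rangle|\in\partial^\le g_1(0)$. So $g_1$ is a Gutiérrez function at $0$.

Let $g_2:=d_L$, so that (a) holds with $k=2$. Choose $f\in X^*$ with $f(z)=0$ and $f(w)=1$; then $0$ is a solution. Relation (1) would give $rf+q_1+q_2=0$ with $r\ge1$, $q_1\in-P$ and $q_2\in L^\perp$. Evaluating at $z$ gives $q_1=0$. Evaluating at $w$ then gives $r=0$, a contradiction.

**Example (incomplete space, case (b)).** In $X=D$ with the $\ell^2$ norm, consider the closed subspaces
$$L_1:=\{x:x_{2j}=0\ \ \forall j\},\qquad L_2:=\{x:x_{2j-1}=jx_{2j}\ \ \forall j\}.$$
Let $g_i:=d_{L_i}$ and $f(x):=\sum_jx_{2j-1}/j$. Since $L_1+L_2=X$, condition (b) holds. Since $L_1\cap L_2=\{0\}$, the origin is a solution. Relation (1) would give $rf+q_1+q_2=0$ with $r\ge1$ and $q_i\in L_i^\perp$. Evaluating at $je_{2j-1}+e_{2j}\in L_2$ gives $\langle q_1,e_{2j}\rangle=-r$ for every $j$. This is impossible for an $\ell^2$-continuous functional.
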